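# Offline Reinforcement Learning: No Rate of Convergence for Linear Value Functions in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning when the optimal $Q$-function is linear in known features and the data satisfy concentrability. Foster, Krishnamurthy, Simchi-Levi and Xu showed that these conditions do not bound the sample complexity. Their hard MDP grows with the sample size, however, and each fixed member of their family is eventually learned. The barrier could therefore be a one-time cost, after which the parametric rate takes over. We prove that it can be permanent. With four features, two actions and concentrability 16, for every algorithm and every sequence $\rho_n\to0$ there is a *single* MDP on which the suboptimality after $n$ samples exceeds $\rho_n$ infinitely often.

We also determine exactly which dimensions allow this. Split the feature space into the span of the reachable features and its orthogonal complement. If both parts have dimension at least two, no rate is possible. Otherwise, and in particular whenever there are at most three features, one algorithm attains suboptimality $O(\log n/\sqrt n)$ almost surely on every instance. It attains this rate in all dimensions when the data distribution is admissible. For linear classes, strong over-coverage can thus persist forever, while weak over-coverage cannot.

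## 1 Introduction

Offline reinforcement learning asks for a good policy from a fixed log of transitions. In large state spaces this is done with value function approximation, and the theory starts from two assumptions. *Realizability* says that the function class contains the optimal $Q$-function. *Concentrability* says that the data cover whatever a policy can reach. Chen and Jiang (2019) conjectured that the two do not suffice for sample-efficient learning. Foster et al. (2022) proved this by showing that $\Omega(S^{1/3})$ samples can be necessary with $S$ states, even for a two-dimensional linear class. They traced the difficulty to *over-coverage*: the data mix relevant states with irrelevant ones that the learner cannot tell apart from them.

That result is a minimax bound. To defeat a learner with $n$ samples, it selects an MDP with about $n^3$ states. A practitioner instead faces one environment and collects more and more data from it. On any one of those MDPs the states eventually repeat, and the difficulty disappears. One might hope that this always happens, so that every instance obeys a bound $K/\sqrt n$ with a finite, instance-dependent $K$. A linear function has only $d$ parameters, and $d$ well-chosen Bellman equations ought to determine it. For policy evaluation this reasoning is correct (Section 2.3). We ask whether, for policy optimization, the lower bound can nevertheless be improved to hold along the learning curve of a single MDP.

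**Contributions.** We show that it can, and we identify the limits of this improvement. Our first result gives a four-dimensional family on which every algorithm converges arbitrarily slowly. The construction uses the maximum in the Bellman equation to read infinitely many bits out of two coordinates, and hides each bit at a different scale. Our second result is an algorithm showing that the dimensions in the lower bound are optimal. It also shows that the uncountable state space, the unreachable data and the absence of a suboptimality gap are each necessary.

### 1.1 Offline Reinforcement Learning Setting

**Markov decision processes.** An MDP $M=(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ has a standard Borel state space, finitely many actions, a transition kernel $P$, rewards $R(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$ and an initial distribution $d_0$. We normalize values to lie in $[0,1]$, so that $J(\pi)=(1-\gamma)\mathbb E^\pi\sum_{h\ge0}\gamma^hr_h$. The optimal $Q$-function $Q^\star$ is the fixed point of
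$$(\mathcal Tf)(s,a)=(1-\gamma)R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}\max_{a'}f(s',a').$$
We write $V^\star(s)=\max_aQ^\star(s,a)$, and $\pi^\star$ for a policy that is greedy for $Q^\star$.

**Offline policy learning.** The data form an i.i.d. sequence $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu$, $r_i=R(s_i,a_i)$ and $s_i'\sim P(s_i,a_i)$. An algorithm is a measurable, possibly randomized rule that maps the first $n$ samples $D_n$ to a policy $\hat\pi_n$. Its suboptimality is
$$\mathrm{Err}_n=J(\pi^\star)-J(\hat\pi_n).$$
We make two assumptions.

- **Linear realizability.** The learner knows a measurable map $\phi:\mathcal S\times\mathcal A\to[-1,1]^d$. Writing $f_\theta=\langle\phi,\theta\rangle$, we have $Q^\star=f_{\theta^\star}$ for some $\theta^\star\in\Theta:=[-1,1]^d$.
- **Concentrability.** The law of $(s_h,a_h)$ at any step $h$ under any policy, possibly non-stationary, is called *admissible*. Every admissible $\nu$ satisfies $\nu\le C_{\rm conc}\,\mu$, where $C_{\rm conc}<\infty$.

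**Reachable features.** Let $\nu_h$ be the law of $(s_h,a_h)$ under uniformly random actions, and let $\bar\nu=\sum_{h\ge0}2^{-h-1}\nu_h$. Every admissible distribution is absolutely continuous with respect to $\bar\nu$. Let $\Phi$ be the support of the law of $\phi$ under $\bar\nu$, and put
$$U=\operatorname{span}\Phi,\qquad d_{\rm in}=\dim U,\qquad d_{\rm out}=d-d_{\rm in}.$$
Thus $d_{\rm out}$ counts the feature directions that no policy excites.

### 1.2 Main Results

**Theorem 1.1 (No rate on a single MDP).** *Fix $\gamma\in(0,1)$ and integers $d_{\rm in},d_{\rm out}\ge2$. There are a feature map $\phi$, a data distribution $\mu$, and a family $\mathcal M$ of two-action MDPs differing only in their transitions, such that:*

1. *Every $M\in\mathcal M$ satisfies linear realizability with these dimensions, and has $C_{\rm conc}\le16$.*
2. *For every positive sequence $\rho_n\to0$ there is a prior on $\mathcal M$ such that, for every algorithm and almost every $M$,*
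$$\limsup_{n\to\infty}\ \mathbb P^M(\mathrm{Err}_n>\rho_n)=1.$$

On such an MDP, $\mathrm{Err}_n>\rho_n$ infinitely often with probability one, and $\mathbb E\,\mathrm{Err}_n\ge\rho_n/2$ for infinitely many $n$. The sequence may decay like $1/\log\log n$ or slower. The learner may know $\mu$, $R$, $d_0$, $U$ and the prior.

**How far the lower bound extends.** Call a distribution $\nu$ on $\mathcal S\times\mathcal A$ *closed* if the law of $(s',a')$, where $(s,a)\sim\nu$, $s'\sim P(s,a)$ and $a'$ is uniform, is absolutely continuous with respect to $\nu$. The measure $\bar\nu$ is closed. Under concentrability, a data distribution that is a mixture of admissible distributions has the same null sets as $\bar\nu$, so it is closed too.

**Theorem 1.2 (Near-parametric rates in the remaining cases).** *There is an algorithm, depending only on $(\mathcal S,\mathcal A,\phi,\gamma)$, such that $\mathrm{Err}_n\to0$ almost surely for every $(M,\mu)$ satisfying linear realizability and concentrability. Moreover,*
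$$\mathrm{Err}_n=O(\log n/\sqrt n)\quad\text{almost surely}$$
*if any one of the following holds:*

- *(a) $\min\{d_{\rm in},d_{\rm out}\}\le1$, as is always the case when $d\le3$;*
- *(b) $\mu$ is closed, for example a mixture of admissible distributions;*
- *(c) $\mathcal S$ is countable;*
- *(d) the nonzero values of $V^\star(s)-Q^\star(s,a)$ are bounded away from zero.*

The implied constant depends on the instance and on the sample path, and we make no claim of computational efficiency. The algorithm does not know $U$, or which case holds.

Together, the theorems show that a rate of convergence exists for given dimensions if and only if $\min\{d_{\rm in},d_{\rm out}\}\le1$. They also separate the two lower bounds of Foster et al. (2022). The first uses *strong* over-coverage, meaning data on unreachable states, and Theorem 1.1 is its single-instance counterpart. The second uses *weak* over-coverage with admissible data. By part (b), it has no such counterpart for linear classes.

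Unlike their bounds, Theorem 1.1 has vanishing error, uncountably many states and no gap. Theorem 1.2 shows that all three differences are forced. Theorem 1.1 also assumes realizability of $Q^\star$, as in the conjecture of Chen and Jiang, and not of every $Q^\pi$.

### 1.3 Related Work

**Lower bounds.** The closest work is Foster et al. (2022). From it we take the planted subset, the matching of averaged transitions, and the use of uncovered states to give planted and unplanted states the same value. Jia et al. (2024) extend this approach to policy evaluation from trajectories, and Liu, Snyder and Wei (2026) prove lower bounds under partial coverage. These are minimax results. Wang et al. (2021), Amortila et al. (2020) and Zanette (2021) treat linear classes without bounded concentrability. There the value can even be unidentifiable, which Theorem 1.2 rules out in our setting. We know of no earlier single-instance lower bound for linear $Q^\star$ under concentrability.

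Arbitrarily slow rates are classical in nonparametric learning (Devroye, 1982; Bousquet et al., 2021). We use the standard method of a prior on infinitely many bits followed by Fatou's lemma (Antos and Lugosi, 1998). Ritov and Bickel (1990) show that a scalar parameter can have no rate when it is defined through an unknown function. Here the parameter solves a known conditional moment equation in which no unknown function appears.

**Upper bounds.** Uniform guarantees are available under Bellman completeness (Chen and Jiang, 2019), under pushforward concentrability (Xie and Jiang, 2021), and from trajectories when every $Q^\pi$ is linear (Tkachuk et al., 2024). Our algorithm tests the Bellman equation against a fixed family of functions, as in Domínguez and Lobato (2004), Feng et al. (2019) and Zanette and Wainwright (2022). The last of these also combines such tests with pessimism. We use the fact that Bellman supersolutions dominate $Q^\star$, which underlies the linear programming approach (de Farias and Van Roy, 2003). Our selection rule borrows from Gold (1967) and Lepski (1990).

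### 1.4 Preliminaries

We write $(x)_+=\max\{x,0\}$ and $\mathbb N=\{1,2,\dots\}$. For a measure $\nu$, $\|f\|_\nu$ is the **essential supremum** of $|f|$. A bounded sequence in $L_\infty(\nu)$ converges weak-$*$ if its integrals against every element of $L_1(\nu)$ converge. Norm balls and the nonnegative cone are weak-$*$ closed. On our spaces, bounded sequences have weak-$*$ convergent subsequences.

## 2 A Permanent Barrier for Offline Reinforcement Learning

We give the construction for Theorem 1.1, prove the theorem, and then discuss consequences. The supporting calculations are in Appendices A–C.

### 2.1 Construction: MDP Family, Features, and Data Distribution

#### 2.1.1 MDP Parameterization

Fix positive integer *resolutions* $m_k$ and positive *weights* $w_k$, for $k\in\mathbb N$, with
$$m_{k+1}\ge m_k+k+1,\qquad w_1\le1/2,\qquad w_{k+1}\le w_k/2.$$
An MDP $M_{b,\omega}$ is specified by bits $b\in\{0,1\}^{\mathbb N}$ and by a word $\omega_k(u)\in\{0,1\}^{k+1}$ for each level $k$ and each $u\in\{0,1\}^{m_k}$.

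**States, actions and rewards.** The actions are $1$ and $2$. The state space consists of:

- initial states $\mathfrak s_y$, $y\in[0,1]$, on which $d_0$ is uniform;
- intermediate states $x\in\mathcal S^1:=\{0,1\}^{\mathbb N}$, carrying the fair-coin measure $\lambda$;
- decoder states $z_c$, $c\in[0,1]$, and $z_*$;
- absorbing states $X$ and $Y$.

The reward is $1$ at $X$ and $0$ elsewhere. In the transitions below, any probability left unspecified goes to $Y$.

**Planted set.** Let $H_k\subset\mathcal S^1$, the *holes of level $k$*, be the sequences that begin with $u$ followed by $\omega_k(u)$, for some $u\in\{0,1\}^{m_k}$. Let $\eta_k=2^{-k-1}$. The first $m_k$ digits of $x$ determine its membership in $H_1,\dots,H_{k-1}$, and given these digits $H_k$ has $\lambda$-probability $\eta_k$. Hence the planted set $I=\mathcal S^1\setminus\bigcup_kH_k$ satisfies
$$\lambda(I)=\prod_k(1-\eta_k)\ge\tfrac12,\tag{1}$$
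and this number does not depend on $\omega$.

**Initial states.** At $\mathfrak s_y$, action 1 leads to $X$ with probability $\gamma y$. Action 2 leads to a draw from $\lambda(\cdot\mid I)$.

**Decoder states.** Encode the bits as
$$t=t(b)=\tfrac14+\sum_k4^{-k}b_k\in(0,1).$$
The probability of moving to $X$ is $\frac12$ from $(z_c,1)$, is $\frac12(1+t-c)$ from $(z_c,2)$, and is $\frac12(1-t^2/2)$ from $z_*$ under either action.

The map $b\mapsto t(b)$ is continuous and injective, so $\{t(b):b_k=0\}$ and $\{t(b):b_k=1\}$ are disjoint compact sets. Fix smooth functions $\beta_k$, compactly supported in $(0,1)$, with
$$\beta_k(t(b))=b_k\quad\text{for all }b.$$
Fix a nonincreasing sequence $\kappa_k\in(0,1]$ with $\kappa_k\sup|\beta_k''|\le1/2$. Let $\zeta_k$ put mass $1/2$ on $z_*$ and density $\frac12+\kappa_k\beta_k''(c)$ on the states $z_c$. Since $\int\beta_k''=0$, this is a probability distribution. It does not depend on $b$.

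**Intermediate states.** Put $\delta_k=\gamma\kappa_k/4\le1/4$, and define two distributions for each level.

- $P_k^0$ moves to $X$ with probability $\frac12+\eta_k\delta_kb_k$.
- $P_k^1$ draws from $\zeta_k$ with probability $\frac12$, and moves to $X$ with probability $\frac12-\frac\gamma4-(1-\eta_k)\delta_kb_k$.

Under either action, the transition from $x\in\mathcal S^1$ is
$$P(x,a)=\sum_kw_k\,P_k^{\mathbf 1\{x\in H_k\}}+\Big(1-\sum_kw_k\Big)\mathrm{Unif}\{X,Y\}.\tag{2}$$
The coefficients are chosen so that
$$(1-\eta_k)P_k^0+\eta_kP_k^1\quad\text{does not depend on }b.\tag{3}$$
Indeed, this mixture draws from $\zeta_k$ with probability $\eta_k/2$ and moves to $X$ with probability $\frac12-\eta_k\gamma/4$.

A planted state moves to $X$ with probability
$$\alpha=\alpha(b)=\tfrac12+\sum_kg_kb_k,\qquad g_k:=w_k\eta_k\delta_k.$$
Note that $g_{k+1}\le g_k/4$ and $\alpha\in[\frac12,1)$.

#### 2.1.2 Intuition Behind the Construction

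Action 2 is optimal at $\mathfrak s_y$ when $y<\alpha$, so a good policy must locate $\alpha$. Two mechanisms make this slow.

**Planted subsets at every scale.** By (3), the bit $b_k$ is invisible to a learner who cannot locate the holes of level $k$. These holes are placed independently in $2^{m_k}$ cells, so the bit stays hidden until two samples fall in the same cell. The cost of missing $b_k$ is set by $g_k$, and the time needed to find it is set by $m_k$. We can choose the two separately. Once level $k$ is resolved, every surviving cell still contains holes of the later levels.

**The maximum over actions as a decoder.** Holes and planted states must have the same value, since otherwise the features would have to reveal the holes. Level $k$ therefore needs a destination whose value depends on $b_k$ alone. One uncovered state per level would require infinitely many features.

The maximum over actions avoids this. The two $Q$-values at $z_c$ are affine in $t$, but $V^\star(z_c)$ contains the hinge $(t-c)_+$, and signed mixtures of hinges produce every $\beta_k$. Transition probabilities cannot be signed, so we add a uniform density. This adds a multiple of $t^2$, which $z_*$ cancels. The two coordinates $t$ and $t^2$ then serve all levels at once.

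#### 2.1.3 Finishing the Construction: Features and Data Distribution

**Features.** Where no action is shown, both actions have the same feature vector.

| Pair | $\phi$ | Pair | $\phi$ |
|---|---|---|---|
| $(\mathfrak s_y,1)$ | $(\gamma^2y,0,0,0)$ | $(z_c,1)$ | $\frac\gamma2(1,0,0,0)$ |
| $(\mathfrak s_y,2)$ | $(0,\gamma^2,0,0)$ | $(z_c,2)$ | $\frac\gamma2(1-c,0,1,0)$ |
| $x\in\mathcal S^1$ | $(0,\gamma,0,0)$ | $z_*$ | $\frac\gamma2(1,0,0,-\frac12)$ |
| $X$ | $(1,0,0,0)$ | $Y$ | $(0,0,0,0)$ |

**Proposition 2.1.** *In $M_{b,\omega}$ we have $Q^\star=f_{\theta^\star}$ with $\theta^\star=(1,\alpha,t,t^2)$.*

Trajectories visit only initial states, $I$, $X$ and $Y$. Hence $U$ is spanned by the first two coordinate vectors, and $d_{\rm in}=d_{\rm out}=2$. To increase $d_{\rm out}$, append coordinates that vanish everywhere. To increase $d_{\rm in}$, append coordinates equal to $y^2,y^3,\dots$ at $(\mathfrak s_y,1)$ and zero elsewhere. The new entries of $\theta^\star$ are zero.

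**Data distribution.** We take
$$\mu=\tfrac14\big(d_0+\lambda+\delta_X+\delta_Y\big)\otimes\mathrm{Unif}\{1,2\},$$
where $\delta_X,\delta_Y$ are point masses. This covers the holes but not the decoder states. At any step and under any policy, the state distribution is a mixture of $d_0$, $\lambda(\cdot\mid I)$, $\delta_X$ and $\delta_Y$. By (1), its density relative to the state marginal of $\mu$ is at most $8$. The action contributes a factor of at most $2$, so $C_{\rm conc}\le16$.

### 2.2 Proof of Theorem 1.1

Let $\tau_l=\gamma^2g_l^2/18$. The first lemma says that a good policy determines the leading bits.

**Lemma 2.1.** *Fix a policy $\pi$ and $l\in\mathbb N$. All MDPs $M_{b,\omega}$ in which $J(\pi^\star)-J(\pi)<\tau_l$ have the same $(b_1,\dots,b_l)$.*

Our prior draws all bits $b_k$ and all words $\omega_k(u)$ independently and uniformly. Each sample contains at most one intermediate state, either as $s_i$ or as $s_i'$. Let $E_k$ be the set of datasets in which these states have pairwise distinct prefixes of length $m_k$.

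**Lemma 2.2.** *For every $(b,\omega)$, we have $\mathbb P^{M_{b,\omega}}(D_n\notin E_k)\le n^22^{-m_k}$. Moreover, the measure*
$$A\mapsto\mathbb E_\omega\,\mathbb P^{M_{b,\omega}}(D_n\in A\cap E_k)$$
*does not depend on $(b_j)_{j\ge k}$.*

Let $k\le l$. Fix a dataset, the algorithm's random seed, and $b_1,\dots,b_{k-1}$. By Lemma 2.1, the tails $(b_j)_{j\ge k}$ for which the output has suboptimality below $\tau_l$ have prior probability at most $2^{-(l-k+1)}$. Lemma 2.2 and Fubini's theorem then give
$$\mathbb E_{b,\omega}\,\mathbb P^{M_{b,\omega}}(\mathrm{Err}_n<\tau_l)\le2^{-(l-k+1)}+n^22^{-m_k}.\tag{4}$$

Now set $w_k=2^{-k}$, and let $\mathcal M$ contain the MDPs $M_{b,\omega}$ for all resolution sequences. Part 1 of the theorem was verified in Section 2.1.3. The numbers $\tau_l$ do not depend on the resolutions.

Given $(\rho_n)$, choose $N_1<N_2<\cdots$ with $\rho_n<\tau_{2k}$ for all $n\ge N_k$. Then choose resolutions with $N_{k+1}^22^{-m_k}\le2^{-k-1}$. For $N_k\le n<N_{k+1}$, inequality (4) with $l=2k$ yields
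$$\mathbb E_{b,\omega}\,\mathbb P^{M_{b,\omega}}(\mathrm{Err}_n\le\rho_n)\le2^{-k}.$$
The left side therefore tends to zero as $n\to\infty$. By Fatou's lemma, $\liminf_n\mathbb P^M(\mathrm{Err}_n\le\rho_n)=0$ for almost every $M$. ∎

### 2.3 Discussion

**Separation between online and offline learning.** An online learner can play action 2 for $n$ episodes and let $\hat\alpha$ be the fraction that reach $X$. The policy with threshold $\hat\alpha$ has suboptimality $\gamma^2(\hat\alpha-\alpha)^2/2$, whose mean is at most $1/(8n)$ throughout $\mathcal M$. So on one and the same MDP the online rate is $1/n$, while the offline rate is as slow as we please.

**Instance-dependent guarantees.** Foster et al. (2022) ask for a distribution-dependent description of the sample complexity. Theorem 1.1 restricts its form. No algorithm satisfies $\mathbb E\,\mathrm{Err}_n\le K(M,\mu,\phi)\,\rho_n$ with $\rho_n\to0$ and a coefficient $K$ that is finite throughout $\mathcal M$. To see this, apply the theorem to $\sqrt{\rho_n}$.

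**Why policy evaluation is different.** Suppose $Q^\pi=f_{\theta^\pi}$ for a known policy $\pi$. Its Bellman residual is linear in $\theta-\theta^\pi$. The essential supremum of this residual and the corresponding loss $L$ of Section 3 are then seminorms on $\mathbb R^d$ with the same kernel, so they are equivalent. This standard argument gives a near-parametric rate on every instance. The maximum over actions is what breaks it.

**Infinitely many $n$ versus all $n$.** The limit superior in Theorem 1.1 cannot be a limit. An algorithm that ignores the data and runs through the dyadic thresholds has $\mathrm{Err}_n=O(n^{-2})$ along a subsequence, on every $M\in\mathcal M$.

### 2.4 Extensions

**Lipschitz dynamics.** The construction also shows that four realizable features do not remove the curse of dimensionality from a single Lipschitz MDP. The proof is in Appendix D.

**Proposition 2.2.** *For every $p\in\mathbb N$ and $\gamma\in(0,1)$, there is a family of MDPs on a compact subset of $\mathbb R^p$, with common $\phi$ and $\mu$, such that the following hold. Each member satisfies linear realizability with $d=4$ and has $C_{\rm conc}\le16$. Its rewards and transitions are 1-Lipschitz in the state, the latter in total variation. For every algorithm, some member has $\limsup_n\mathbb P^M(\mathrm{Err}_n>n^{-9/p})\ge1/2$.*

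**Feature coverage.** For $d=4$, add two unreachable states that move deterministically to $z_0$ and $z_*$. Give them the features $\frac{\gamma^2}2(1,0,1,0)$ and $\frac{\gamma^2}2(1,0,0,-\frac12)$, which realize their values because $t>0$. Assign them half the mass of $\mu$. Their samples carry no information, so Theorem 1.1 holds with $C_{\rm conc}\le32$ and with $\mathbb E_\mu[\phi\phi^\top]$ nonsingular.

## 3 Proof Overview for Theorem 1.2

We describe the algorithm and the two main lemmas here. Appendices E and F contain the complete proof.

**A weak Bellman loss.** Fix a countable algebra $\{G_1,G_2,\dots\}$ that generates the $\sigma$-algebra of $\mathcal S\times\mathcal A$. If $\mathcal S$ is countable, let it contain the singletons. With $B_\theta=f_\theta-\mathcal Tf_\theta$, define
$$L(\theta)=\sum_j2^{-j}\big|\mathbb E_\mu[\mathbf 1_{G_j}B_\theta]\big|,$$
$$\hat L_n(\theta)=\sum_j2^{-j}\Big|\frac1n\sum_{i\le n}\mathbf 1_{G_j}(s_i,a_i)\Big(f_\theta(s_i,a_i)-(1-\gamma)r_i-\gamma\max_af_\theta(s_i',a)\Big)\Big|.$$
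Let $\varepsilon_n=\log n/\sqrt n$, and form the nonempty compact set
$$\Theta_n=\{\theta\in\Theta:\hat L_n(\theta)\le\min_\Theta\hat L_n+\varepsilon_n\}.$$

**The algorithm.** Write $\phi_i=\phi(s_i,a_i)$. For a finite set $T\subset\{1,\dots,n\}$, let $\theta_n^T$ be the lexicographically first minimizer of $\sum_{i\in T}\langle\phi_i,\theta\rangle$ over $\Theta_n$. This is the pessimistic estimate on the samples in $T$.

Fix an enumeration of the pairs $(T,K)$ with $K\in\mathbb N$ and $T\subset\{1,\dots,K\}$. A pair *survives at time $n$* if $K\le n$, the vectors $(\phi_i)_{i\in T}$ have rank at least $d-1$, and
$$|\langle\phi_i,\theta_m^T-\theta_{m'}^T\rangle|\le K\varepsilon_m\qquad\text{for all }i\in T,\ K\le m\le m'\le n.\tag{5}$$
Set $\hat\theta_n=\theta_n^T$ for the first surviving pair, or $\hat\theta_n=\theta_n^\emptyset$ if there is none. Output a greedy policy for $f_{\hat\theta_n}$.

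**Spurious sequences.** A slow rate requires parameters whose loss is much smaller than their error. Let $\nu\ll\mu$ be closed. Call a sequence $\theta_n\in\Theta$ *$\nu$-spurious* if
$$\sigma_n:=\|f_{\theta_n}-Q^\star\|_\nu>0\qquad\text{and}\qquad L(\theta_n)/\sigma_n\to0.$$
The class is finite-dimensional, so along a subsequence $(f_{\theta_n}-Q^\star)/\sigma_n$ converges in $L_\infty(\nu)$ to some $f_v$ with $\|f_v\|_\nu=1$. We call any such $f_v$ a *direction* of the sequence.

**Lemma 3.1.** *No $\nu$-spurious sequence satisfies $\|B_{\theta_n}\|_\mu=O(\sigma_n)$. If $\mathcal S$ is countable, there is no $\nu$-spurious sequence at all.*

This settles cases (b) and (c), as well as $d_{\rm out}=0$. The boundary case $d_{\rm out}=1$ needs a further idea.

**Lemma 3.2.** *If $d_{\rm out}=1$, every direction of a $\bar\nu$-spurious sequence is nonnegative $\bar\nu$-almost everywhere.*

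With one hidden coordinate, the maximum over actions still creates an infinite-dimensional family of errors. By convexity, however, they all have the same sign, so spurious parameters can only overestimate to first order. In Section 2, the second hidden coordinate $t^2$ is what removes this sign constraint.

Lemma 3.2 implies that pessimism succeeds if $T$ consists of samples with reachable features that span $U$. The learner cannot recognize such a set. Instead, (5) discards every set whose estimates fail to settle at the rate $\varepsilon_n$. We show that any set that is never discarded gives the desired rate, even if its features are unreachable.

## 4 Conclusion

The barrier of Foster et al. (2022) can hold forever on one MDP with a linear $Q^\star$. This is possible exactly when the reachable feature span and its complement both have dimension at least two, and it requires unreachable data.

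Two questions remain. Our upper bound for $d_{\rm out}=1$ holds almost surely, and we do not know whether the same rate is attainable in expectation. We have also not determined the best exponent in Proposition 2.2.

# Part I: Proofs for the Lower Bounds

## A Computation of Value Functions (Proposition 2.1)

We have $V^\star(X)=1$ and $V^\star(Y)=0$. The $Q$-value of a decoder pair is $\gamma$ times its probability of moving to $X$, which agrees with the table. Therefore
$$V^\star(z_c)=\tfrac\gamma2\big(1+(t-c)_+\big),\qquad V^\star(z_*)=\tfrac\gamma2\big(1-t^2/2\big).$$
We have $\int_0^1(t-c)_+\,dc=t^2/2$. Since $\beta_k(0)=\beta_k'(0)=0$, Taylor's formula gives
$$\int_0^1(t-c)_+\beta_k''(c)\,dc=\beta_k(t)=b_k.$$
It follows that
$$\int V^\star d\zeta_k=\frac\gamma2\Big(1-\frac{t^2}4+\frac{t^2}4+\kappa_kb_k\Big)=\frac\gamma2+2\delta_kb_k.$$
Consequently
$$\int V^\star dP_k^1=\Big(\frac\gamma4+\delta_kb_k\Big)+\Big(\frac12-\frac\gamma4-(1-\eta_k)\delta_kb_k\Big)=\frac12+\eta_k\delta_kb_k=\int V^\star dP_k^0.$$
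By (2), $Q^\star(x,a)=\gamma\alpha$ for every intermediate state, whichever holes contain it. Finally, $Q^\star(\mathfrak s_y,1)=\gamma^2y$ and $Q^\star(\mathfrak s_y,2)=\gamma^2\alpha$. All of these agree with the table. ∎

## B Proof of Lemma 2.1

After the first step, a trajectory stays in $I\cup\{X,Y\}$, where the actions have identical effects. Writing $q(y)=\pi(2\mid\mathfrak s_y)$, the suboptimality of $\pi$ is therefore
$$\ell(\alpha)=\gamma^2\int_0^1\big[(y-\alpha)_+\,q(y)+(\alpha-y)_+\,(1-q(y))\big]\,dy.$$
For $\alpha<\alpha'$ in $[0,1]$,
$$\ell(\alpha)+\ell(\alpha')\ge\gamma^2\int_\alpha^{\alpha'}\min\{y-\alpha,\alpha'-y\}\,dy=\frac{\gamma^2(\alpha'-\alpha)^2}4.$$
If $b$ and $b'$ first differ at an index $j\le l$, then
$$|\alpha(b)-\alpha(b')|\ge g_j-\sum_{i>j}g_i\ge\tfrac23g_j\ge\tfrac23g_l.$$
The two suboptimalities then sum to at least $\gamma^2g_l^2/9=2\tau_l$, so they are not both below $\tau_l$. ∎

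## C Proof of Lemma 2.2

**Collisions.** Fix a prefix of length $m_k$. A sample has $s_i\sim\lambda$ with probability $1/4$, and $s_i'\sim\lambda(\cdot\mid I)$ with probability $1/8$. By (1), it contains an intermediate state with this prefix with probability at most $(\frac14+\frac28)2^{-m_k}\le2^{-m_k}$. A union bound over pairs of samples proves the first claim.

**Likelihoods.** The law of $(s_i,a_i,r_i)$ is the same in all models. Every transition distribution has a density with respect to one fixed measure: the sum of $\lambda$, Lebesgue measure on $\{z_c\}$, and counting measure on $\{z_*,X,Y\}$. The likelihood of a dataset is the product of its $n$ transition densities. Writing $h_j(x)=\mathbf 1\{x\in H_j\}$, there are three kinds of factor.

1. A transition from $(\mathfrak s_y,2)$ to $x$ contributes $\lambda(I)^{-1}\prod_j(1-h_j(x))$. Here $\lambda(I)$ is a constant, by (1).
2. A transition from $x$ to $s'$ contributes the density at $s'$ of $\sum_jw_j\big[(1-h_j(x))P_j^0+h_j(x)P_j^1\big]$, plus a term free of $(b,\omega)$.
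3. Any other transition contributes a factor free of $(b,\omega)$, because $\mu$ does not cover the decoder states.

Fix a dataset in $E_k$, and condition on $b$ and on $\omega_1,\dots,\omega_{k-1}$. A factor involving $x$ depends on the remaining randomness only through the words $\omega_j(x_1\cdots x_{m_j})$ for $j\ge k$. On $E_k$, different samples use disjoint collections of words. The factors are thus conditionally independent, and the mean of their product is the product of their means.

Factors of the first and third kinds do not involve $b$. In a factor of the second kind, averaging replaces $h_j(x)$ by $\eta_j$ for every $j\ge k$. By (3), the result does not involve $(b_j)_{j\ge k}$. Averaging over $\omega_1,\dots,\omega_{k-1}$ and integrating over $A\cap E_k$ completes the proof. ∎

## D Proof of Proposition 2.2

**Embedding.** Map $x\in\mathcal S^1$ to the point of $\mathbb R^p$ whose $i$-th coordinate is $\frac32\sum_{j\ge0}4^{-j}x_{jp+i}$. Suppose $x$ and $x'$ first differ at position $q=jp+i$, with $1\le i\le p$. Then their $i$-th coordinates differ by at least $4^{-j}\ge4^{-q/p}$. Embed $\{\mathfrak s_y\}$ and $\{z_c\}$ as unit segments, and $z_*,X,Y$ as points. Place the six pieces at mutual distance at least $1$.

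Take $w_k=2^{-k}4^{-(m_k+k+1)/p}$, which satisfies the constraints of Section 2.1.1. Membership in $H_k$ depends only on the first $m_k+k+1$ digits. By (2), the total variation distance between $P(x,a)$ and $P(x',a)$ is at most
$$\sum_{k:\ m_k+k+1\ge q}w_k\le4^{-q/p}.$$
On the two segments, the transitions are 1-Lipschitz by definition. Across pieces, the Lipschitz condition holds automatically for both transitions and rewards.

**Lower bound.** Take $m_k>2k$ even and $n_k=2^{m_k/2-k}$. Then $n_k^22^{-m_k}=4^{-k}$ and $\tau_k=c_kn_k^{-8/p}$, where $c_k>0$ does not depend on the resolutions. Choose the $m_k$ so large that $n_k$ increases and $\tau_k>n_k^{-9/p}$. By (4) with $l=k$,
$$\mathbb E_{b,\omega}\,\mathbb P^{M_{b,\omega}}\big(\mathrm{Err}_{n_k}\le n_k^{-9/p}\big)\le\tfrac12+4^{-k}.$$
By Fatou's lemma, some $M$ has $\liminf_k\mathbb P^M(\mathrm{Err}_{n_k}\le n_k^{-9/p})\le1/2$. ∎

# Part II: Proofs for Theorem 1.2

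## E Proofs of Lemmas 3.1 and 3.2

### E.1 Basic Facts

Write $\Delta_\theta=f_\theta-Q^\star$. At each pair $(s,a)$, the map $\theta\mapsto B_\theta(s,a)$ is concave on $\mathbb R^d$ and $2d$-Lipschitz for the $\ell_\infty$ norm. In particular, $L$ is continuous.

If $\nu$ is closed, then $\|\mathcal Tf-\mathcal Tf'\|_\nu\le\gamma\|f-f'\|_\nu$. Since $B_\theta-\Delta_\theta=\mathcal TQ^\star-\mathcal Tf_\theta$, we obtain
$$\|B_\theta-\Delta_\theta\|_\nu\le\gamma\|\Delta_\theta\|_\nu.\tag{6}$$

The indicators of the $G_j$ span a dense subspace of $L_1(\mu)$, and concentrability gives $\bar\nu\ll\mu$. Together with (6), this shows that
$$L(\theta)=0\ \Longrightarrow\ \|B_\theta\|_\mu=0\ \Longrightarrow\ \|\Delta_\theta\|_{\bar\nu}=0\ \Longleftrightarrow\ \theta-\theta^\star\in U^\perp.\tag{7}$$

If $\pi$ is greedy for $f_\theta$, telescoping gives
$$J(\pi^\star)-J(\pi)=\mathbb E^\pi\sum_{h\ge0}\gamma^h\big(V^\star(s_h)-Q^\star(s_h,a_h)\big)\le\frac{2\|\Delta_\theta\|_{\bar\nu}}{1-\gamma}.\tag{8}$$

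### E.2 Proof of Lemma 3.1

Take a $\nu$-spurious sequence, and pass to a subsequence with direction $f_v$. The integral of $B_{\theta_n}/\sigma_n$ over each $G_j$ tends to zero.

Suppose these functions are bounded in $L_\infty(\mu)$. By density, they converge to zero weak-$*$ in $L_\infty(\mu)$. Since $\nu\ll\mu$, the same holds in $L_\infty(\nu)$. Hence $(\Delta_{\theta_n}-B_{\theta_n})/\sigma_n\to f_v$ weak-$*$. By (6), $\|f_v\|_\nu\le\gamma$, which contradicts $\|f_v\|_\nu=1$.

If $\mathcal S$ is countable, the singleton tests show that $B_{\theta_n}/\sigma_n\to0$ at every atom of $\nu$. Then (6) gives $|f_v|\le\gamma$ at every atom, which is the same contradiction. ∎

### E.3 Proof of Lemma 3.2

Let $e$ span $U^\perp$. Pass to a subsequence that has the given direction $f_v$ and converges to some $\theta_\infty$. The $\sigma_n$ are bounded, so $L(\theta_\infty)=0$. By (7), $B_{\theta_\infty}=0$ $\mu$-a.e., and we can write
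$$\theta_n=\theta_\infty+\sigma_nv_n+t_ne,\qquad v_n\in U,\quad\|f_{v_n}\|_{\bar\nu}=1,\quad t_n\to0.$$
The $v_n$ are bounded, since $v\mapsto\|f_v\|_{\bar\nu}$ is a norm on $U$. After taking a further subsequence and possibly replacing $e$ by $-e$, we may assume $t_n\ge0$.

**Linearizing the hidden direction.** Let $\psi_t=B_{\theta_\infty+te}-B_{\theta_\infty}$. At each pair, this is concave in $t$, uniformly Lipschitz, and zero at $t=0$. Let $\psi'$ be its right derivative at zero. Then $\psi_t\le t\psi'$ for $t\ge0$, and $\psi_t/t\to\psi'$ boundedly as $t\downarrow0$.

Because $f_e=0$ $\bar\nu$-a.e. and $\bar\nu$ is closed, both $\psi_t$ and $\psi'$ vanish $\bar\nu$-a.e.

The functions $A_n=(B_{\theta_n}-B_{\theta_\infty+t_ne})/\sigma_n$ are uniformly bounded, and
$$B_{\theta_n}=\sigma_nA_n+\psi_{t_n}\qquad\mu\text{-a.e.}\tag{9}$$
Define $F_n=A_n+(t_n/\sigma_n)\psi'$. By the properties above,
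$$F_n\ge B_{\theta_n}/\sigma_n\quad\mu\text{-a.e.},\qquad F_n=B_{\theta_n}/\sigma_n\quad\bar\nu\text{-a.e.}\tag{10}$$

**The $F_n$ are bounded in $L_\infty(\mu)$.** This is clear if $\psi'=0$ $\mu$-a.e. Otherwise, choose $G_j$ with $\mathbb E_\mu[\mathbf 1_{G_j}\psi']\ne0$. By bounded convergence, $|\mathbb E_\mu[\mathbf 1_{G_j}\psi_{t_n}]|\ge ct_n$ for some $c>0$ and all large $n$. By (9) and $L(\theta_n)=o(\sigma_n)$, the left side is $O(\sigma_n)$. Thus $t_n/\sigma_n$ is bounded.

**Passing to the limit.** Let $F$ be a weak-$*$ limit of a subsequence of $F_n$. By (10) and $L(\theta_n)=o(\sigma_n)$, we have $\mathbb E_\mu[\mathbf 1_{G_j}F]\ge0$ for all $j$. The $G_j$ form a generating algebra, so $F\ge0$ $\mu$-a.e. by the monotone class theorem.

Write $(P^\star f)(s,a)=\mathbb E_{s'\sim P(s,a)}f(s',\pi^\star(s'))$. Since $\max_af_\theta(s',a)-V^\star(s')\ge\Delta_\theta(s',\pi^\star(s'))$, we have
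$$B_\theta\le\Delta_\theta-\gamma P^\star\Delta_\theta.$$
Apply this at $\theta_n$, divide by $\sigma_n$, and use the equality in (10). As $\bar\nu$ is closed, the right side converges in $L_\infty(\bar\nu)$, and we obtain
$$0\le F\le f_v-\gamma P^\star f_v\qquad\bar\nu\text{-a.e.}$$
By closedness again, the $\bar\nu$-essential infimum $\underline f$ of $f_v$ satisfies $\underline f\ge\gamma\underline f$. Hence $\underline f\ge0$. ∎

## F Completing the Proof of Theorem 1.2

### F.1 Concentration and Consistency

The summands in $\hat L_n$ are bounded by $2d+1$, are $2d$-Lipschitz in $\theta$, and have means $\mathbb E_\mu[\mathbf 1_{G_j}B_\theta]$. Apply Hoeffding's inequality at deviation $\varepsilon_n/2$ to each $j\le n$ and each point of a $1/n$-grid of $\Theta$. The total failure probability is at most $2n(2n+1)^d\exp(-c_d\log^2n)$ for some $c_d>0$, which is summable. The grid approximation and the indices $j>n$ contribute $O(1/n)$.

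By Borel–Cantelli, almost surely $\sup_\Theta|\hat L_n-L|\le\varepsilon_n$ for all large $n$. Since $L(\theta^\star)=0$,
$$\theta^\star\in\Theta_n\quad\text{and}\quad\sup_{\Theta_n}L\le3\varepsilon_n\qquad\text{for all large }n.\tag{11}$$
We work on this event from now on.

Every limit point of $\hat\theta_n$ is a zero of $L$. Compactness and (7) give $\|\Delta_{\hat\theta_n}\|_{\bar\nu}\to0$, so $\mathrm{Err}_n\to0$ by (8).

We will use the following consequence of (11) repeatedly. If $\theta_n\in\Theta_n$ and $\sigma_n=\|\Delta_{\theta_n}\|_\nu$ is not $O(\varepsilon_n)$, then some subsequence has $\varepsilon_n=o(\sigma_n)$, and this subsequence is $\nu$-spurious.

### F.2 All Cases Except $d_{\rm out}=1$

**Closed $\mu$.** By (6) with $\nu=\mu$, we have $\|B_\theta\|_\mu\le2\|\Delta_\theta\|_\mu$. Lemma 3.1 then excludes $\mu$-spurious sequences. Hence $\|\Delta_{\hat\theta_n}\|_{\bar\nu}\le\|\Delta_{\hat\theta_n}\|_\mu=O(\varepsilon_n)$, and (8) applies.

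**Countable $\mathcal S$.** Lemma 3.1 excludes $\bar\nu$-spurious sequences, and (8) applies.

**Positive gap.** The greedy policy is optimal once $2\|\Delta_{\hat\theta_n}\|_{\bar\nu}$ is smaller than the gap.

**$d_{\rm out}=0$.** Here $v\mapsto\|f_v\|_{\bar\nu}$ is a norm on $\mathbb R^d$. Thus
$$\|B_\theta\|_\mu\le2d\|\theta-\theta^\star\|_\infty=O(\|\Delta_\theta\|_{\bar\nu}),$$
and Lemma 3.1 excludes $\bar\nu$-spurious sequences.

**$d_{\rm in}\le1$.** If $Q^\star=0$ $\bar\nu$-a.e., then $J(\pi^\star)=0$ and every policy is optimal. Otherwise $f_{\hat\theta_n}=c_nQ^\star$ $\bar\nu$-a.e. for scalars $c_n\to1$. The greedy policy is optimal once $c_n>0$.

### F.3 The Case $d_{\rm out}=1$

Call $(T,K)$ *permanent* if it survives at all times $n\ge K$.

**Step 1: a permanent pair exists almost surely.** Choose a basis of $U$ inside $\Phi$. For each basis vector, the event that $\phi$ lies in $\Phi$ and in a given neighborhood of that vector has positive $\bar\nu$-probability, and hence positive $\mu$-probability. So almost surely there is a finite $T$ such that the vectors $(\phi_i)_{i\in T}$ lie in $\Phi$ and span $U$. They have rank $d-1$.

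We claim that $\|\Delta_{\theta_n^T}\|_{\bar\nu}=O(\varepsilon_n)$. If not, there is a $\bar\nu$-spurious subsequence with a direction $f_v$. Note that
$$\|f_{v'}\|_{\bar\nu}=\max_{\varphi\in\Phi}|\langle\varphi,v'\rangle|\qquad\text{for all }v'\in\mathbb R^d,\tag{12}$$
so convergence in $L_\infty(\bar\nu)$ gives convergence at each $\phi_i$, $i\in T$.

By Lemma 3.2, $\langle\varphi,v\rangle\ge0$ for all $\varphi\in\Phi$. On the other hand, $\theta^\star\in\Theta_n$ implies
$$\sum_{i\in T}\langle\phi_i,\theta_n^T-\theta^\star\rangle\le0.$$
Dividing by $\sigma_n$ and taking limits gives $\sum_{i\in T}\langle\phi_i,v\rangle\le0$. Every term is therefore zero, so $v\in U^\perp$. This contradicts $\|f_v\|_{\bar\nu}=1$ and proves the claim.

Since $\varepsilon_n$ is eventually decreasing, the claim and (12) show that (5) always holds when $K$ is large enough.

**Step 2: the selection stabilizes.** A pair that fails at some time $n\ge K$ fails at all later times. Only finitely many pairs precede the first permanent pair, which we now call $(T,K)$. Hence $\hat\theta_n=\theta_n^T$ for all large $n$.

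**Step 3: any permanent pair gives the rate.** Let $W=\operatorname{span}\{\phi_i:i\in T\}$, which may differ from $U$. Since $\dim W\ge d-1$, we have $W^\perp=\mathbb Re'$ for some vector $e'$, possibly zero. By (5), the projection of $\hat\theta_n$ onto $W$ converges, and lies within $O(\varepsilon_n)$ of its limit.

Suppose that $\sigma_n=\|\Delta_{\hat\theta_n}\|_{\bar\nu}$ is not $O(\varepsilon_n)$. Take a $\bar\nu$-spurious subsequence with $\varepsilon_n=o(\sigma_n)$ and $\hat\theta_n\to\theta_\infty$. By (7), $\|B_{\theta_\infty}\|_\mu=0$ and $\|\Delta_{\theta_\infty}\|_{\bar\nu}=0$. Along this subsequence, there are scalars $t_n$ with
$$\hat\theta_n-\theta_\infty=t_ne'+O(\varepsilon_n),\qquad\text{and so}\qquad\sigma_n=|t_n|\,\|f_{e'}\|_{\bar\nu}+O(\varepsilon_n).$$
Since $\varepsilon_n=o(\sigma_n)$, this forces $\|f_{e'}\|_{\bar\nu}>0$ and $t_n=O(\sigma_n)$. It follows that
$$\|B_{\hat\theta_n}\|_\mu\le2d\,\|\hat\theta_n-\theta_\infty\|_\infty=O(\sigma_n),$$
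which contradicts Lemma 3.1. Therefore $\sigma_n=O(\varepsilon_n)$, and (8) gives $\mathrm{Err}_n=O(\log n/\sqrt n)$. ∎
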